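\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Pre}{\operatorname{Pre}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\diam}{\operatorname{diam}}

\title{\LARGE\bf From a Convex Feasible Trajectory to the Maximal
Controlled Invariant Set: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Wafo Wembe and Saoud on
linear discrete-time systems with compact convex constraints. The theorem
concerns a finite admissible trajectory that ends in the interior of the convex
hull of its earlier states. It asserts that this hull is controlled invariant
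and that its backward reachable sets converge to the maximal controlled
invariant set. The original proof builds an auxiliary invariant set and then
invokes a convergence theorem of Liu and Ozay. We replace both steps by one
induction, in which two admissible trajectories are averaged. The argument
relies on no earlier result, and it yields a geometric error bound whose
constants are known as soon as the trajectory is.
\end{abstract}

\section{Introduction}

Controlled invariant sets describe where a constrained system can be kept safe
forever \cite{BM}. A standard way to approximate the largest such set is to
start from a small one and take predecessors repeatedly. Every iterate is then
safe to use, but the iteration may stall far from the maximal set.

Wafo Wembe and Saoud \cite[Theorem~4]{WS} showed that a single finite
trajectory can rule out this failure. If its last state is interior to the
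convex hull $H$ of the previous ones, then the iteration started at $H$
converges to the maximal set $K$. No controllability assumption is made. Our
purpose is to prove this theorem directly from the definitions.

\textbf{Related works.}
Convergence from the inside is classical for controllable systems
\cite{CG,SM} and for stabilizable systems \cite{DDB}, with the origin interior
to the constraints; see \cite[Section~VI]{LO} for a comparison. Liu and Ozay
\cite[Theorem~1]{LO} proved exponential convergence, even under disturbances,
for any compact convex invariant set that is interior to one of its backward
reachable sets. They move the origin to an equilibrium supplied by a
fixed-point theorem, and identify the closure of the union of all iterates with
$K$. For the rate, they then construct a scaled copy of $K$ that is contractive
over several steps. The proof in \cite{WS} is a reduction to that theorem. It
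characterizes the relative interior of a polytope by positive weights, prolongs
the trajectory to twice its length, and forms from the new states a second
invariant set interior to $H$.

Several ingredients below come from this literature. Averaging admissible
trajectories drives the contraction estimate of Schulze Darup and Cannon
\cite[Theorem~2]{SC}, which adapts \cite{CG}. Convex combinations of the
initial and maximal sets occur in the proof of \cite[Theorem~3]{LO}, and a
geometric recursion for scaled copies of an invariant set follows from
\cite[Theorem~5]{LO}. These two are the closest precedents of our induction.
The invariance of $H$ follows from the same convexity argument as in
\cite[Theorem~2]{WS} and, for trajectories tending to an equilibrium, in
\cite{RB}.

The simplification comes from two choices. We shrink $K$ towards $H$ itself, so
that the induction has a trivial base case and needs no equilibrium. We also
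check the inductive step only at the states of the given trajectory, following
each one just until it reaches the terminal state, so that nothing has to be
prolonged. This gives:
\begin{itemize}
\item a self-contained proof of \cite[Theorem~4]{WS} with no relative
interiors, auxiliary invariant set, fixed-point theorem or analysis of the
limit set;
\item an error bound that depends only on the length of the trajectory, its
interior margin and the diameter of the state constraint set.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:traj} states
the theorem. Sections~\ref{sec:mpc} and~\ref{sec:ex} give a consequence for
model predictive control (MPC) and an example. The complete argument is in
Sections~\ref{sec:aux} and~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}
We write $\ch$, $\cl$ and $\diam$ for convex hull, closure and diameter, and
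$\mathcal B_\epsilon(x)$ for the closed Euclidean ball of radius $\epsilon$
about $x$. For nonempty bounded sets $C\subseteq C'$, the Hausdorff distance is
\[
 d(C,C')=\sup_{y\in C'}\,\inf_{z\in C}\|y-z\|.
\]

\subsection{Linear discrete-time control systems}
Throughout, the system is
\begin{equation}
\label{eq:sys}
 x^+=Ax+Bu,\qquad x\in X,\quad u\in U,
\end{equation}
where $X\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$ are compact and
convex. We write $x\to x'$ when $x\in X$ and $x'=Ax+Bu$ for some $u\in U$.
A chain of such transitions is an \emph{admissible trajectory}.

\subsection{Controlled Invariance}
\begin{definition}
A set $C\subseteq X$ is \emph{controlled invariant} if for each $x\in C$ there
is $x'\in C$ with $x\to x'$.
\end{definition}

The union $K$ of all controlled invariant sets again has this property. It is
the \emph{maximal} controlled invariant set.

\subsection{Backward Reachable Set}
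\begin{definition}
The \emph{one-step backward reachable set} of $C\subseteq\mathbb R^n$ is
\[
 \Pre(C)=\{x\in X\mid x\to x'\text{ for some }x'\in C\}.
\]
\end{definition}

Thus $\Pre$ preserves inclusions, and controlled invariance of $C$ means
exactly that $C\subseteq\Pre(C)$.

\section{Trajectory-based Approximation of the Maximal Controlled Invariant}
\label{sec:traj}

We first recall the hypothesis from \cite[Definition~4]{WS}.

\begin{definition}
\label{def:feas}
A point $x_0\in X$ is \emph{strictly open-loop convex feasible} if there are an
admissible trajectory $x_0\to x_1\to\dots\to x_N$, with $N\ge1$, and a number
$\epsilon>0$ such that
\begin{equation}
\label{eq:feas}
 \mathcal B_\epsilon(x_N)\subseteq H:=\ch\{x_0,\dots,x_{N-1}\}.
\end{equation}
\end{definition}

Since $X$ is convex, it contains $H$, and hence a ball of radius $\epsilon$. We
may therefore set
\[
 \delta=\diam X,\qquad q=1-\epsilon/\delta\in[1/2,1).
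\]
The following is \cite[Theorem~4]{WS}, with an explicit rate added.

\begin{theorem}
\label{thm:main}
For system \eqref{eq:sys}, let $x_0$ be strictly open-loop convex feasible,
with $N$, $H$, $\delta$ and $q$ as above. Put $H_0=H$ and
$H_{t+1}=\Pre(H_t)$. Then:
\begin{itemize}
\item[(i)] $H$ and all the sets $H_t$ are controlled invariant;
\item[(ii)] $H_t$ converges to $K$ in the Hausdorff metric, and for all
$t\ge0$,
\begin{equation}
\label{eq:rate}
 d(H_t,K)\le q^{\lfloor t/N\rfloor}\,d(H,K)
 \le\delta\,q^{\lfloor t/N\rfloor}.
\end{equation}
\end{itemize}
\end{theorem}

\noindent\textbf{\underline{Proof sketch:}}
Average a trajectory in $K$ with a tail of $x_0,\dots,x_N$. When the tail
arrives at $x_N$, the margin in \eqref{eq:feas} allows part of the component in
$K$ to be absorbed into the component in $H$. Read backwards in time, this
multiplies the weight that must be placed on $H$ by $q$ every $N$ steps. The
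full proof is in Section~\ref{sec:proofs}.

\begin{remark}
Strictness refers to the condition $\epsilon>0$; see \cite[Remark~1]{WS}. The
further requirement $N>n+1$ made in \cite{WS} is not needed here. The statement
in \cite{WS} also carries an argument $D$ in $\Pre$, but neither the system nor
the definition of $\Pre$ there involves a disturbance, so the operator is the
one above.
\end{remark}

\section{Application to MPC}
\label{sec:mpc}

An MPC problem for \eqref{eq:sys} with horizon $T$ and terminal set $H$ is
feasible precisely on $H_T$. Since $q\le e^{-\epsilon/\delta}$, the bound
\eqref{eq:rate} immediately gives a sufficient horizon for any prescribed
accuracy.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, let $0<\eta<\delta$ and
\[
 T\ge N\left\lceil\frac{\delta}{\epsilon}\ln\frac{\delta}{\eta}\right\rceil .
\]
Then every point of $K$ is within distance $\eta$ of a state at which this MPC
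problem is feasible.
\end{corollary}

\section{Numerical Example}
\label{sec:ex}

Take $x^+=2x+u$ with $X=U=[-1,1]$. The input $u=-x$ holds any state fixed, so
$K=X$. The inputs $\frac13,-1,\frac23$ produce the trajectory
\[
 0\to\tfrac13\to-\tfrac13\to0,
\]
for which $N=3$, $H=[-\frac13,\frac13]$, $\epsilon=\frac13$ and $q=\frac56$.
For $0\le h\le1$ we have $\Pre([-h,h])=[-\frac{1+h}2,\frac{1+h}2]$. Hence
$d(H_t,K)=\frac23\,2^{-t}$, while \eqref{eq:rate} gives the upper bound
$\frac23(\frac56)^{\lfloor t/3\rfloor}$. The ratio in \eqref{eq:rate} can thus
be conservative, but convergence is in general no faster than geometric.

\section{Conclusion}

We derived the convergence theorem of \cite{WS}, together with an explicit
rate, from one induction on convex combinations of $K$ and $H$. The induction
uses the dynamics only through the fact that admissible transitions can be
averaged.

\section{Auxiliary results}
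\label{sec:aux}

We record two standard facts. The second serves only to place the sets $H_t$
and $K$ among the compact sets, on which the Hausdorff distance is a metric.

\begin{lemma}
\label{lem:basic}
For system \eqref{eq:sys}, the following hold.
\begin{itemize}
\item[(a)] If $y\to y'$, $z\to z'$ and $\theta\in[0,1]$, then
\[
 (1-\theta)y+\theta z\;\to\;(1-\theta)y'+\theta z'.
\]
In particular, $\Pre(C)$ is convex whenever $C$ is.
\item[(b)] $\Pre(C)$ is compact whenever $C$ is closed, and $K$ is compact.
\end{itemize}
\end{lemma}

\section{Proofs}
\label{sec:proofs}

\noindent\textbf{\underline{Proof of Lemma~\ref{lem:basic}:}}

(a) If the two transitions use the inputs $u$ and $v$, apply the input
$(1-\theta)u+\theta v$. The constraints hold because $X$ and $U$ are convex,
and linearity gives the stated successor.

(b) $\Pre(C)$ is the projection of the compact set
$\{(x,u)\in X\times U\mid Ax+Bu\in C\}$. In particular, $\Pre(\cl K)$ is
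closed. It contains $K$, so it contains $\cl K$. Thus $\cl K$ is controlled
invariant, and $\cl K=K\subseteq X$ by maximality. \hfill$\square$

\medskip
\noindent\textbf{\underline{Proof of Theorem~\ref{thm:main}:}}

(i) Every $H_t$ is convex and compact by Lemma~\ref{lem:basic}. For
$0\le i<N$ we have $x_i\to x_{i+1}\in H$, so $x_i\in H_1$. Convexity gives
$H_0\subseteq H_1$, and applying $\Pre$ repeatedly gives
$H_t\subseteq H_{t+1}=\Pre(H_t)$. The sets $H_t$ are therefore increasing,
controlled invariant and contained in $K$.

\smallskip
(ii) For $y\in X$ we have $(1-q)\|y-x_N\|\le(1-q)\delta=\epsilon$. By
\eqref{eq:feas},
\begin{equation}
\label{eq:absorb}
 (1-q)y+qx_N\in H\qquad\text{for all }y\in X.
\end{equation}
We show by induction on $k\ge0$ that
\begin{equation}
\label{eq:claim}
 (1-q^k)y+q^kz\in H_{kN}\quad\text{for all }y\in K,\ z\in H.
\end{equation}

For $k=0$ this reads $z\in H$. Assume \eqref{eq:claim} for some $k$, and fix
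$y\in K$. Since $H_{(k+1)N}$ is convex, it suffices to prove the case $k+1$ for
$z=x_i$ with $0\le i<N$. As $K$ is controlled invariant, there is an admissible
trajectory $y=y_i\to y_{i+1}\to\dots\to y_N$ in $K$. By
Lemma~\ref{lem:basic}(a), the points
\[
 p_j=(1-q^{k+1})y_j+q^{k+1}x_j,\qquad i\le j\le N,
\]
satisfy $p_i\to\dots\to p_N$. The last of them can be written as
\[
 p_N=(1-q^k)y_N+q^k\big[(1-q)y_N+qx_N\big].
\]
The bracket lies in $H$ by \eqref{eq:absorb}, so $p_N\in H_{kN}$ by the
induction hypothesis. Going back $N-i$ transitions,
\[
 (1-q^{k+1})y+q^{k+1}x_i=p_i\in H_{kN+N-i}\subseteq H_{(k+1)N}.
\]
This proves \eqref{eq:claim}.

Finally, let $k=\lfloor t/N\rfloor$. For $y\in K$ and $z\in H$, the point in
\eqref{eq:claim} belongs to $H_t$ and lies at distance $q^k\|y-z\|$ from $y$.
Taking the infimum over $z$ and then the supremum over $y$ gives
\eqref{eq:rate}. Since $q<1$, convergence follows. \hfill$\square$

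\end{document}
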